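\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\m}{\bm{m}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}_{\omega}}
\newcommand{\vm}{v_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{1-bit Adam in One Step: A Short Convergence Proof\\ by Merging Momentum and Compression Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
1-bit Adam (Tang et al., 2021) freezes Adam's variance after a warmup and then communicates compressed momentum with error compensation. Its convergence theorem says that this keeps the leading rate of distributed SGD. The original proof changes coordinates, expands the momentum over its history, and controls the expansion with a convolution inequality. In this paper, we give a proof that needs none of these steps. The decayed momentum and the compression error add up to a single vector, and this vector is an exact moving average. One use of smoothness and one use of convexity then give an inequality that telescopes to the theorem. We obtain the bound for every learning rate, momentum parameter and horizon, with the compression constant lowered from $6$ to $2$. The printed statement is false if read literally, so we prove it under the hypotheses that its original proof uses, and we give a counterexample for each discrepancy.
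\end{abstract}

\section{Introduction}

When a model is trained on many devices, exchanging updates can take longer than computing them. Error-compensated compression \citep{seide,stich18} reduces this cost: a device sends a coarse version of its update and adds the unsent part to its next message. \citet{onebit} brought this technique to Adam \citep{adam}. After a warmup, their algorithm, 1-bit Adam, runs compressed momentum SGD with a fixed diagonal preconditioner. Their main theorem gives the leading rate $O(1/\sqrt{nT})$ for $n$ workers and $T$ steps on a smooth nonconvex objective. It does not require bounded gradients, and the compressor need not be unbiased or contractive.

The model lags behind an SGD-like sequence for two reasons, momentum and compression. The existing proof estimates these two lags separately, and much of its length goes into the momentum, which contains all past gradients and errors. We show that the sum of the two lags is easier to handle than the momentum alone, because it satisfies a recursion in which the momentum does not appear.

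\textbf{(Contributions)} This paper provides the following.
\begin{itemize}
\item We prove Theorem~1 of \citet{onebit} by adding two one-step inequalities (Section~\ref{sec:proof}). There is no change of coordinates, unrolled recursion, sequence lemma or bound on the momentum. Apart from elementary algebra, the only outside fact is the quadratic upper bound for smooth functions.
\item We obtain the compression term with constant $2$ in place of $6$. We also justify its factor $(1-\beta)^{-2}$, where the original estimates combine to give only $(1-\beta)^{-4}$.
\item We identify four conventions that the original proof uses but the printed statement omits, and show that the statement fails without any one of them.
\end{itemize}

\section{Related Work}

\paragraph{Analyses of compressed momentum:}
The closest work is the proof of \citet{onebit}, discussed in Section~\ref{sec:motivation}. \citet{lamb} adapt it to layerwise learning rates. \citet{ecx} cover the unpreconditioned recursion by comparing it with auxiliary uncompressed sequences; they unroll the difference and assume that every sample loss is smooth. \citet{zheng} and \citet{zeroone} analyze related methods under bounded gradients. \citet{eco} inject quantization error into the momentum, and combine a descent lemma with a separate momentum bound. \citet{moayedikia} studies the unpreconditioned recursion for projection compressors, derives its auxiliary sequence by summation, and obtains rates under bounded gradients.

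\paragraph{Auxiliary sequences:}
Our sequence $\y_t$ and the descent estimate along it are standard. They come from perturbed iterate analysis \citep{mania} as applied to error compensation by \citet{stich18}, \citet{karimireddy} and \citet{framework}, and from the analysis of the heavy-ball method \citep{ghadimi}. \citet{onebit} use a variant of the same sequence. Keeping momentum and compression error in one buffer is also known as an algorithmic device, for example in Dion \citep{dion}.

\paragraph{Potential functions:}
For uncompressed momentum SGD, \citet{liu} use a potential containing all past displacements, and \citet{defazio} uses one with three terms. Potentials made of a function value and a squared distance are also common; see \citet{qiu}. Ours has this last form. What we add is the use of the exact identity \eqref{eq:insight} below, which lets a single convexity step account for both momentum and an arbitrary compressor.

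\section{Motivation and Insights}\label{sec:motivation}

\subsection{Bounding the momentum is a detour}
Let $\m_t$ be the momentum, $\g_t$ the averaged stochastic gradient and $\bdelta_t$ the total compression error. In 1-bit Adam they satisfy
\begin{equation}\label{eq:balance}
\m_t+\bdelta_t=\beta\m_{t-1}+\bdelta_{t-1}+(1-\beta)\g_t .
\end{equation}
\citet{onebit} bound the distance between the model and their auxiliary sequence in terms of $\|\m_t\|$ and $\|\bdelta_{t-1}\|$. They then solve \eqref{eq:balance} for $\m_t$ and prove a lemma on geometric convolutions to bound $\sum_t\|\m_t\|^2$. On this route the error pays the factor $(1-\beta)^{-2}$ twice. Substituting their momentum bound into their descent estimate gives $\gamma^2L^2\epsilon^2T$ the coefficient $2(1-\beta)^{-2}+4(1-\beta)^{-4}$, which exceeds the stated $6(1-\beta)^{-2}$ whenever $\beta>0$.

\subsection{Momentum plus error is a moving average}
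The past enters the right side of \eqref{eq:balance} through the vector $\bu_t:=\beta\m_{t-1}+\bdelta_{t-1}$. Multiplying \eqref{eq:balance} by $\beta$ and adding $(1-\beta)\bdelta_t$ gives
\begin{equation}\label{eq:insight}
\bu_{t+1}=\beta\bu_t+(1-\beta)(\beta\g_t+\bdelta_t).
\end{equation}
This is a convex combination, so $\|\bu_{t+1}\|^2$ is controlled by convexity. The lag of the model is a fixed linear image of $\bu_t$, so nothing else has to be estimated.

\section{1-bit Adam Algorithm}

\paragraph{Problem setting}
There are $n$ workers, and the objective on $\mathbb{R}^d$ is
\[
f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x)=\E_{\bzeta\sim\mathcal{D}_i}F(\x;\bzeta),\qquad f^*:=\inf f>-\infty .
\]
Like the original theorem, ours concerns the compression phase, whose steps we number from $0$. We condition on the warmup. It supplies the model $\x_0$ and the numbers $v_1,\dots,v_d>0$ by which the coordinates of the update are divided (for Adam, the square roots of the frozen variance).

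\paragraph{Notations and definitions}
\begin{itemize}
\item $V=\mathrm{diag}(1/v_1,\dots,1/v_d)$ and $\vm=\min_j v_j$.
\item $\langle\ba,\bb\rangle_V=\ba^\top V\bb$ and $\|\ba\|_V^2=\ba^\top V\ba$, while $\|\cdot\|$ is the Euclidean norm. Comparing coordinates,
\begin{equation}\label{eq:norms}
\|\ba\|_V^2\le\|\ba\|^2/\vm,\qquad \|V\ba\|^2\le\|\ba\|_V^2/\vm .
\end{equation}
\item $\C[\cdot]$ is any compressor, possibly biased or random.
\item $\E_t$ is the expectation conditional on everything before step $t$.
\end{itemize}

\paragraph{The compression phase}
Fix $\gamma>0$ and $\beta\in[0,1)$. All errors start at zero. At step $t\ge0$:
\begin{enumerate}
\item Worker $i$ computes $\g_t^{(i)}=\nabla F(\x_t;\bzeta_t^{(i)})$ and $\ba_t^{(i)}=\beta\m_{t-1}+(1-\beta)\g_t^{(i)}+\bdelta_{t-1}^{(i)}$. It sends $\hat\m_t^{(i)}=\C[\ba_t^{(i)}]$ and keeps $\bdelta_t^{(i)}=\ba_t^{(i)}-\hat\m_t^{(i)}$.
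\item The server forms $\overline\ba_t=\frac1n\sum_i\hat\m_t^{(i)}+\overline\bdelta_{t-1}$. It broadcasts $\m_t=\C[\overline\ba_t]$ and keeps $\overline\bdelta_t=\overline\ba_t-\m_t$.
\item Every worker sets $\x_{t+1}=\x_t-\gamma V\m_t$.
\end{enumerate}
We write $\g_t=\frac1n\sum_i\g_t^{(i)}$ and $\bdelta_t=\overline\bdelta_t+\frac1n\sum_i\bdelta_t^{(i)}$.

\section{Theoretical Analysis}

We state the hypotheses, the theorem and the resulting rate, and then compare with the printed statement. The proofs are in the Supplementary.

\begin{assumption}\label{ass}
The following conditions hold.
\begin{enumerate}
\item \textbf{Lipschitzian gradient:} for some $L>0$, $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\item \textbf{Bounded variance:} the samples $\bzeta_t^{(i)}\sim\mathcal{D}_i$ are independent of each other and of the past, and for all $\x$ and $i$,
\[
\E_{\bzeta\sim\mathcal{D}_i}\nabla F(\x;\bzeta)=\nabla f_i(\x),\qquad
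\E_{\bzeta\sim\mathcal{D}_i}\|\nabla F(\x;\bzeta)-\nabla f(\x)\|^2\le\sigma^2 .
\]
\item \textbf{Bounded compression error:} $\E\|\bdelta_t\|^2\le\epsilon^2$ for all $t$.
\end{enumerate}
\end{assumption}

Let $\sigma_V^2:=\sup_{\x,i}\E_{\bzeta\sim\mathcal{D}_i}\|\nabla F(\x;\bzeta)-\nabla f(\x)\|_V^2$ be the noise level in the norm used for the gradients. By \eqref{eq:norms}, $\sigma_V^2\le\sigma^2/\vm$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $\m_{-1}=\bm0$. For all $\gamma>0$, $\beta\in[0,1)$ and $T\ge0$,
\begin{align}
&\left(1-\frac{\gamma L}{\vm}-\frac{2\gamma^2L^2}{(1-\beta)^2\vm^2}\right)\sum_{t=0}^T\E\|\nabla f(\x_t)\|_V^2\notag\\
&\qquad\le\frac{2f(\x_0)-2f^*}{\gamma}
+\frac{2\gamma^2L^2\epsilon^2T}{(1-\beta)^2\vm^3}
+\frac{L\gamma\sigma_V^2T}{n\vm}
+\frac{2\gamma^2L^2\sigma_V^2T}{n(1-\beta)^2\vm^2}.\label{eq:main}
\end{align}
\end{theorem}

Tuning the learning rate recovers the rate of \citet{onebit}, and with it the linear speedup in $n$. We scale $\gamma$ so that the hidden constant does not depend on $\vm$.

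\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, let $T\ge1$ and
$\gamma=\frac{(1-\beta)\vm}{4L+\sigma\sqrt{T/n}+\epsilon^{2/3}T^{1/3}}$. Then
\[
\frac{\vm}{T}\sum_{t=0}^{T}\E\|\nabla f(\x_t)\|_V^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T,
\]
where the hidden constant depends only on $f(\x_0)-f^*$, $\beta$ and $L$.
\end{corollary}

\paragraph{Relation to the printed statement}
The inequality printed by \citet{onebit} is \eqref{eq:main} with $6$ in place of $2$ in the $\epsilon^2$ term and $\sigma$ in place of $\sigma_V$. Their proof relies on the four conventions below, which we have made explicit. Under these conventions Theorem~\ref{thm} implies their inequality. Without any one of them their inequality is false (Section~\ref{sec:counter}).
\begin{enumerate}
\item[(a)] \emph{One matrix $V$ defines both the update and the norm.} Their proof does this, although their algorithm has a square root that their theorem omits.
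\item[(b)] \emph{The noise is measured in the $V$-norm.} They apply their Lemma~2 to the rescaled gradients $V^{1/2}\g_t$ and keep the symbol $\sigma$. If $\sigma$ is instead read as the Euclidean noise level, the printed inequality still follows from \eqref{eq:main} for $\vm\ge1$, but it has counterexamples for every $\vm<1/2$. In between, \eqref{eq:main} gives it with the noise terms at most doubled; we do not determine the best constant there.
\item[(c)] \emph{The error is bounded in mean square.} Our third condition is the hypothesis of their Lemma~2, whereas their Assumption~1 bounds first moments over the compressor's randomness. For a deterministic compressor, such as their 1-bit compressor, their assumption gives $\|\bdelta_t\|\le\epsilon$ by the triangle inequality and so implies ours.
\item[(d)] \emph{The momentum starts at zero.} Their expansion of $\m_t$ assumes this. Our proof also covers momentum inherited from the warmup, where only the first term on the right of \eqref{eq:main} changes; see \eqref{eq:general}.
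\end{enumerate}

\section{Conclusions}
In 1-bit Adam, the decayed momentum and the compression error together form one moving average. Following this vector reduces the convergence theorem to the usual descent estimate and the convexity of a squared norm. The same argument lowers the compression constant and allows momentum to be carried over from the warmup.

\newpage
\begin{center}{\LARGE Supplementary}\end{center}

\section{Proof of the updating form}

Average the workers' identities $\hat\m_t^{(i)}+\bdelta_t^{(i)}=\ba_t^{(i)}$ and add the server's identity $\m_t+\overline\bdelta_t=\overline\ba_t$. The messages $\hat\m_t^{(i)}$ cancel, which gives \eqref{eq:balance} and hence \eqref{eq:insight}. Set
\[
\bu_t=\beta\m_{t-1}+\bdelta_{t-1},\qquad \y_t=\x_t-\frac{\gamma}{1-\beta}V\bu_t .
\]
Both vectors are determined before step $t$. Equation \eqref{eq:balance} says that $\bu_{t+1}-\bu_t=(1-\beta)(\g_t-\m_t)$, so
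\begin{equation}\label{eq:sgd}
\y_{t+1}=\y_t-\gamma V\g_t .
\end{equation}

Given the past, the vectors $\g_t^{(i)}-\nabla f_i(\x_t)$ are independent and centered. Each has mean squared $V$-norm at most $\sigma_V^2$, because the mean minimizes the mean squared distance. Therefore
\begin{equation}\label{eq:noise}
\E_t\g_t=\nabla f(\x_t),\qquad \E_t\|\g_t\|_V^2\le\|\nabla f(\x_t)\|_V^2+\sigma_V^2/n .
\end{equation}
By induction from \eqref{eq:balance} and Assumption~\ref{ass}, the vectors $\x_t,\g_t,\m_t$ are square integrable. Since $f$ grows at most quadratically, all expectations below are finite.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

We use the standard bound $f(\y+\ba)\le f(\y)+\langle\nabla f(\y),\ba\rangle+\frac L2\|\ba\|^2$, valid whenever $\nabla f$ is $L$-Lipschitz \citep[Lemma~1.2.3]{nesterov}.

\begin{proof}
Put $h=\gamma L/\vm$ and $\kappa=h/(1-\beta)$, and define
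\[
\Phi_t=\frac2\gamma\,\E\big[f(\y_t)-f^*\big]+\frac{\kappa^2}{1-\beta}\,\E\|\bu_t\|_V^2\ \ge\ 0 .
\]
Smoothness along the step \eqref{eq:sgd}, together with \eqref{eq:norms} and $\E_t\g_t=\nabla f(\x_t)$, gives
\begin{align}
\frac2\gamma\,\E\big[f(\y_{t+1})-f(\y_t)\big]
&\le-2\,\E\langle\nabla f(\y_t),\nabla f(\x_t)\rangle_V+h\,\E\|\g_t\|_V^2\notag\\
&\le-\E\|\nabla f(\x_t)\|_V^2+\kappa^2\,\E\|\bu_t\|_V^2+h\,\E\|\g_t\|_V^2 .\label{eq:A}
\end{align}
The second line uses $-2\langle\ba,\bb\rangle_V\le\|\ba-\bb\|_V^2-\|\bb\|_V^2$ and, again by \eqref{eq:norms},
\[
\|\nabla f(\y_t)-\nabla f(\x_t)\|_V^2\le\frac{L^2}{\vm}\|\y_t-\x_t\|^2\le\kappa^2\|\bu_t\|_V^2 .
\]
Convexity of $\|\cdot\|_V^2$, applied to \eqref{eq:insight}, gives
\begin{equation}\label{eq:B}
\frac{\|\bu_{t+1}\|_V^2-\|\bu_t\|_V^2}{1-\beta}
\le-\|\bu_t\|_V^2+\|\beta\g_t+\bdelta_t\|_V^2
\le-\|\bu_t\|_V^2+2\|\g_t\|_V^2+2\|\bdelta_t\|_V^2 .
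\end{equation}
Add $\kappa^2$ times the expectation of \eqref{eq:B} to \eqref{eq:A}. The terms in $\bu_t$ on the right cancel, leaving
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le-\E\|\nabla f(\x_t)\|_V^2+(h+2\kappa^2)\,\E\|\g_t\|_V^2+2\kappa^2\,\E\|\bdelta_t\|_V^2 .
\end{equation}
Step $T$ does not affect $\x_0,\dots,\x_T$, so we may run it with exact gradients and no compression. Then \eqref{eq:step} holds at $t=T$ with $\g_T=\nabla f(\x_T)$ and $\bdelta_T=\bm0$. For $t<T$ we use \eqref{eq:noise} and $\E\|\bdelta_t\|_V^2\le\epsilon^2/\vm$. Summing over $t=0,\dots,T$ and using $\Phi_{T+1}\ge0$,
\begin{equation}\label{eq:general}
(1-h-2\kappa^2)\sum_{t=0}^T\E\|\nabla f(\x_t)\|_V^2
\le\Phi_0+\frac{2\kappa^2\epsilon^2T}{\vm}+(h+2\kappa^2)\frac{\sigma_V^2T}{n}.
\end{equation}
This holds for any initial momentum, with $\bu_0=\beta\m_{-1}$. If $\m_{-1}=\bm0$, then $\Phi_0=2(f(\x_0)-f^*)/\gamma$, and \eqref{eq:general} is \eqref{eq:main}.
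\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $D=4L+\sigma\sqrt{T/n}+\epsilon^{2/3}T^{1/3}$. Then $h\le\kappa=L/D\le1/4$, so $h+2\kappa^2\le3\kappa/2\le3/8$. Multiply \eqref{eq:general} by $\vm/T$ and use $\vm\sigma_V^2\le\sigma^2$:
\[
\frac58\cdot\frac{\vm}{T}\sum_{t=0}^T\E\|\nabla f(\x_t)\|_V^2
\le\frac{2(f(\x_0)-f^*)}{1-\beta}\cdot\frac DT+\frac{2L^2\epsilon^2}{D^2}+\frac{3L\sigma^2}{2nD}.
\]
The claim follows from
\[
\frac DT=\frac{4L}{T}+\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}},\qquad
\frac{\epsilon^2}{D^2}\le\frac{\epsilon^{2/3}}{T^{2/3}},\qquad
\frac{\sigma^2}{nD}\le\frac{\sigma}{\sqrt{nT}}.\qedhere
\]
\end{proof}

\section{Why the four conventions are needed}\label{sec:counter}

This section is not used in the proofs above. Write (P) for the printed inequality, that is, \eqref{eq:main} with the constant $6$ and with $\sigma$ in place of $\sigma_V$. Each example drops one convention and keeps the other three. Throughout, $d=n=L=1$, $f(x)=x^2/2$ and $v=\vm$.

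\paragraph{(a) Different matrices in the update and the norm.}
Suppose the update divides by $\sqrt v$. Take $v=144$, $\gamma=36$, $\beta=\sigma=\epsilon=0$ and $x_0=1$. Then $x_t=(-2)^t$ and the leading factor in (P) is $5/8$. The left side is unbounded in $T$, while the right side equals $1/36$.

\paragraph{(b) Euclidean noise level.}
Take $\beta=\epsilon=0$ and $g_t=x_t+\zeta_t$, with $\zeta_t$ uniform on $\{-\sigma,\sigma\}$ and $\sigma>0$. For $h=\gamma/v\in(0,1)$ we have $x_{t+1}=(1-h)x_t-h\zeta_t$, so $\E x_t^2\to h\sigma^2/(2-h)$ from any starting point. Dividing (P) by $h\sigma^2T$ and letting $T\to\infty$ gives
\[
\frac{1-h-2h^2}{v(2-h)}\le1+2h .
\]
As $h\to0$ this forces $v\ge1/2$. The left side tends to $1/(2v)$, so enlarging the numerical constants cannot repair (P) for all $v$. The factor $1/v$ in $\sigma_V^2=\sigma^2/v$ is required.

\paragraph{(c) First moments of the error.}
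Take $\beta=\sigma=0$, $v=1$, $\gamma=1/4$, $x_0=0$ and $T=1$. For $R\ge1$ let $\C[a]=a-\omega$, where each call draws $\omega=R$ with probability $1/R$ and $\omega=0$ otherwise. The worker's and the server's errors each have first absolute moment $1$, so the printed assumption, which bounds each by $\epsilon/2$, holds with $\epsilon=2$. The right side of (P) is $3/2$. Since $x_1=\delta_0/4$ and $\E\delta_0^2\ge R$, the left side is at least $5R/128$, which exceeds $3/2$ for $R\ge39$.

\paragraph{(d) Nonzero initial momentum.}
Take $\sigma=\epsilon=0$, $v=1$, $\beta=1/2$, $\gamma=1/8$, $x_0=0$, $m_{-1}=1$ and $T=1$. The right side of (P) is zero. The leading factor is $3/4$ and $x_1=-1/16$, so the left side is positive.

\end{document}
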